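# Sample Splitting as an M-Estimator on a Fixed Data Set with Small Cross-Leverages

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk score is often built on a random part of a study and validated on the rest, with the results averaged over many splits. Kravitz, Carroll and Ruppert (2019) showed that, for a fixed number of parameters, this amounts to solving the usual stacked estimating equations. We give the equations that replace these when the score has any number of parameters. The data are fixed, and only the splits are random.

The score is linear in its parameters. It is fitted with a smooth, strictly convex loss with bounded derivative, such as the logistic loss, and a quadratic penalty that may be zero. Our equations involve no splitting. Suppose they have a solution with small cross-leverages, which can be checked from the solution itself, and that this solution and the split fits are suitably bounded. Then the solution gives the split-averaged scores, the distributions of the held-out scores and, if it is identified, the validation coefficient. The errors, averaged over individuals, tend to zero; we give no rate. This justifies a type of approximation that Malzahn and Opper (2003) obtained by the replica method. For ridge fits with i.i.d. sub-Gaussian covariates of dimension $O(n)$, the first-stage conditions hold whatever the responses are.

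**Short title:** Sample Splitting on a Fixed Data Set

## 1 Introduction

When one study must serve both to build a model and to validate it, the usual safeguard is to divide the participants at random. The answer then depends on the division, so it is natural to repeat it many times (Meinshausen et al., 2009). What does the repeated procedure compute?

Kravitz et al. (2019) asked this for a physical activity score and its coefficient in a mortality model. They found that the average over splits behaves like the solution of the stacked estimating equations on the whole sample. Their argument needs the fitted score to settle down as the sample grows, as does the more general theory of Fava (2025). Splitting matters most in the opposite situation. There the score is flexible, each person has appreciable leverage, and a person's score changes visibly from split to split.

The rigorous results that we know for that situation assume a model for the covariates. For ridge regression under a random matrix model, averaging over subsamples is equivalent to increasing the penalty (Patil and Du, 2023). For other losses, the risk of the average is known with Gaussian covariates (Bellec and Koriyama, 2024; Clarté et al., 2024; Koriyama et al., 2024). Questionnaire data are far from such models.

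Statistical physics offers an answer that needs no model. Malzahn and Opper (2003) used the replica method and the adaptive Thouless–Anderson–Palmer approximation to replace resampling of a given data set by deterministic equations. Takahashi and Kabashima (2019) and Takahashi (2023) developed the idea through message passing. Our equations are of this kind, and the idea behind them belongs to these authors. To our knowledge, they have not been justified for nonlinear fits on a fixed data set.

We provide that justification for smooth, strictly convex losses with bounded derivative and quadratic penalties. Apart from boundedness, the only first-stage condition is that one number $\kappa$, computed from the solution, be small. It measures the leverage of individuals on one another. A person's leverage on their own fit need not be small, and no independence between people is assumed.

The proof builds an approximate solution for each split by an iteration started at the predicted distribution, following Bolthausen (2014) and Donoho and Montanari (2016). The iteration has the divergence-free form of Ma and Ping (2017). The closest analyses are those of Dudeja et al. (2023, 2024), who treat nearly deterministic matrices with the help of random signs. Here the matrix is deterministic and depends on the responses, and the leverages may differ from person to person.

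Section 2 describes the motivating problem and Section 3 gives the equations. Section 4 states the main results, Section 5 examines their conditions, and Section 6 is a discussion. The proofs are in the Appendix.

## 2 Motivating Example: A Flexible Activity Score

Let $W_i$ indicate the survival of person $i$. Let $x_i\in\mathbb R^p$ contain spline terms for the reported activities and their interactions, so that $p$ may be comparable with $n$. The score $x_i^{\rm T}\theta$ is fitted by logistic regression on the training part. On the test part one fits
$$\mathrm{pr}(Y_i=1\mid x_i,Z_i)=H(\beta_0\,x_i^{\rm T}\widehat\theta+Z_i^{\rm T}\beta_1),$$
where $Y_i$ indicates death, $Z_i$ holds bounded confounders and $H$ is the logistic distribution function.

This is the procedure of Kravitz et al. (2019), with a linear basis in place of their parametric curves and without their rescaling to 0–100. We want the average of the scores and of $\widehat\beta_0$ over splits. Neither logistic model is assumed to be correct.

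## 3 Sample Splitting Methodology

### 3.1 Basic Formulation

Let $X$ be the $n\times p$ matrix with rows $x_i^{\rm T}$. Let $\Lambda$ be a positive semidefinite penalty matrix with $X^{\rm T}X+\Lambda$ nonsingular.

Write $\Psi_i(t)$ for the derivative of person $i$'s first-stage loss at score $t$; in Section 2, $\Psi_i(t)=H(t)-W_i$. Write $\mathcal K_i(t,\beta)$ for the second-stage estimating function. The responses enter only through $\Psi_i$ and $\mathcal K_i$.

### 3.2 One Split and Many Splits

Fix $\pi\in(0,1)$ and let the $\delta_{ib}$ be independent Bernoulli$(\pi)$ variables. Split $b$ produces solutions $\widehat\theta_b$ and $\widehat\beta_b$ of
$$0=\sum_{i=1}^n\delta_{ib}\Psi_i(x_i^{\rm T}\theta)x_i+\Lambda\theta,\tag{1}$$
$$0=\sum_{i=1}^n(1-\delta_{ib})\mathcal K_i(x_i^{\rm T}\widehat\theta_b,\beta).\tag{2}$$
If the first fit fails, as it does for an unpenalized logistic fit under separation, we record $\widehat\theta_b=0$. The final estimates are $\widehat\theta=B^{-1}\sum_b\widehat\theta_b$ and $\widehat\beta=B^{-1}\sum_b\widehat\beta_b$.

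### 3.3 Estimating Equations Without Splitting

Let $\delta\sim\text{Bernoulli}(\pi)$ and $N\sim\text{Normal}(0,1)$ be independent. For $a,s\ge0$ and $\omega\in\mathbb R$, define random variables $\eta$ and $\psi$ by
$$\eta+a\psi=\omega+sN,\qquad \psi=\delta\Psi_i(\eta).\tag{3}$$
Here $\omega+sN$ represents a held-out score. The term $a\psi$ is the pull of the person's own response when that person is used for training.

Suppose $0<\Psi_i'\le L$, and put $\chi=\delta\Psi_i'(\eta)$. The map $\omega\mapsto E\eta$ has derivative $E(1+a\chi)^{-1}\ge(1+aL)^{-1}$, so it is a bijection. Define $\widetilde\Psi_i(t;a,s)$ as the value of $E\psi$ when $\omega$ is chosen to make $E\eta=t$. Then
$$\widetilde\Psi_i'(t;a,s)=\frac{E\{\chi/(1+a\chi)\}}{E\{1/(1+a\chi)\}}\in(0,L],\tag{4}$$
so $\widetilde\Psi_i$ is the derivative of a new convex loss.

The unknowns are $\theta$ and a pair $a_i,s_i\ge0$ for each person. Let $\omega_i,\eta_i,\psi_i$ be the quantities in (3) when $E\eta_i=x_i^{\rm T}\theta$. Set
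$$d_i=\widetilde\Psi_i'(x_i^{\rm T}\theta;a_i,s_i),\qquad c_i=\mathrm{var}(\psi_i-d_i\eta_i),$$
$$D=\mathrm{diag}(d_i),\qquad \Omega=X^{\rm T}DX+\Lambda,\qquad G=X\Omega^{-1}X^{\rm T}.$$
The stacked equations are
$$0=\sum_i\widetilde\Psi_i(x_i^{\rm T}\theta;a_i,s_i)x_i+\Lambda\theta,\tag{5}$$
$$a_i=(1+a_id_i)G_{ii},\qquad s_i^2=(1+a_id_i)^2\sum_{j\ne i}G_{ij}^2c_j,\tag{6}$$
$$0=\mathcal M(\beta):=n^{-1}\sum_iE\,\mathcal K_i(\omega_i+s_iN,\beta).\tag{7}$$
We write $\widetilde\theta$ and $\widetilde\beta$ for a solution.

Equation (5) defines an M-estimator with Hessian $\Omega$. The number $\omega_i=x_i^{\rm T}\widetilde\theta+a_iE\psi_i$ is its approximate leave-one-out score, in the sense of Rad and Maleki (2020). Every expectation reduces to one-dimensional normal integrals.

Finally, let $J$ be $G$ with its diagonal set to zero, and let $S=J\,\mathrm{diag}(c_i)J$. The *cross-leverage index* of the solution is
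$$\kappa=n^{-1}\sum_{i\ne j}(G_{ij}^4+S_{ij}^4).$$

## 4 Asymptotic Theory

We consider any sequence of data sets with $n\to\infty$ and arbitrary $p$. Expectations involving the estimators are over the splits only. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|$ for the operator norm. The constant $L$ and the positive nonincreasing function $k$ do not depend on $n$.

* **(A1)** Each $\Psi_i$ is continuously differentiable, with $|\Psi_i|\le L$ and $k(|t|)\le\Psi_i'(t)\le L$.
* **(A2)** The fit (1) fails with probability tending to zero, and $E|X\widehat\theta_1|^2\le Ln$.
* **(A3)** Equations (5)–(6) have a solution with $\|G\|\le L$ and $|X\widetilde\theta|^2\le Ln$.
* **(A4)** For that solution, $\kappa\to0$.
* **(A5)** The parameter $\beta$ ranges over a fixed compact Euclidean set. The $\mathcal K_i$ are uniformly Lipschitz on bounded sets, and $|\mathcal K_i(t,\beta)|\le L(1+|t|)$. The estimate $\widehat\beta_1$ solves (2) with probability tending to one. For each $\epsilon>0$, $\liminf_n\inf_{|\beta-\widetilde\beta|\ge\epsilon}|\mathcal M(\beta)|>0$.

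The logistic functions of Section 2 satisfy (A1) and the smoothness and growth parts of (A5). We do not assume that (5)–(6) have a unique solution. The results apply to every solution that satisfies (A3) and (A4).

### 4.1 Single Split Asymptotics

**Theorem 1.** *Assume (A1)–(A4). Let $f_i:\{0,1\}\times\mathbb R\to[-1,1]$ be 1-Lipschitz in the second argument; these functions may depend on the data. Then*
$$E\Big|n^{-1}\sum_i\{f_i(\delta_{i1},x_i^{\rm T}\widehat\theta_1)-Ef_i(\delta,\eta_i)\}\Big|\to0.$$

Since $f_i$ can be chosen separately for each person, this is a statement about individuals. Over the splits that hold person $i$ out, that person's score is approximately $\text{Normal}(\omega_i,s_i^2)$. Precisely, the bounded-Lipschitz distance between the two laws tends to zero on average over $i$.

### 4.2 Multiple Split Asymptotics

**Theorem 2.** *Under (A1)–(A4), uniformly in $B\ge1$,*
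$$E\Big\{n^{-1}|X(\widehat\theta-\widetilde\theta)|_1+n^{-1/2}|\Lambda^{1/2}(\widehat\theta-\widetilde\theta)|\Big\}\le CB^{-1/2}+o(1),$$
*where $C$ depends only on $L$. If (A5) also holds, then $E|\widehat\beta-\widetilde\beta|\to0$ uniformly in $B$.*

### 4.3 Increasing Number of Splits

If $B\to\infty$ at any rate, Theorem 2 says that the whole two-stage procedure agrees with (5)–(7) up to $o(1)$.

Equation (7) also shows what the validation measures. It uses the leave-one-out score $\omega_i$ plus a normal measurement error of known variance $s_i^2$. Averaging over splits removes the split noise from the reported score. It does not remove that noise from the equation for the reported coefficient.

## 5 Checking the Conditions

With a ridge penalty, existence and boundedness are automatic.

**Proposition 1.** *Assume (A1). If $\Lambda$ is positive definite, then (5)–(6) have a solution. If also $\|X\Lambda^{-1}X^{\rm T}\|$ is bounded, then (A2) holds and every solution satisfies (A3), after enlarging $L$.*

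For random covariates, (A4) follows from a Lindeberg-type condition.

**Theorem 3.** *Let the $x_i$ be i.i.d. with $nE(x_1^{\rm T}x_2)^4\to0$ and $\mathrm{pr}(\|X\|\le L)\to1$. Let $\Lambda\succeq I/L$ be nonrandom. Then $\kappa\to0$ in probability, uniformly over all $\Psi_1,\dots,\Psi_n$ satisfying (A1) and all solutions of (5)–(6).*

In this setting Theorem 1 and the first part of Theorem 2 hold in probability over the design, even if the responses are chosen after seeing it. The design conditions hold when $p=O(n)$ and $n^{1/2}x_i$ has bounded sub-Gaussian norm. Indeed, $E(x_1^{\rm T}x_2)^4=O(n^{-2})$ in that case, and the bound on $\|X\|$ is standard. The coordinates of $x_i$ may be dependent.

*Small leverages.* Suppose (A1) and (A3) hold and $\max_iG_{ii}\to0$. Appendix A.1 shows that $a_i+s_i^2\le CG_{ii}$. All entries of the bounded positive semidefinite matrices $G$ and $S$ therefore tend to zero, so $\kappa\to0$. Also $\widetilde\Psi_i-\pi\Psi_i\to0$ and $\omega_i-x_i^{\rm T}\widetilde\theta\to0$. With $\Lambda=0$, our equations reduce to the ordinary stacked equations.

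*Large leverages.* Take $X=\Lambda=I$ and $\Psi_i=H-1$, so that $\kappa=0$. Let $t_1$ solve $t=1-H(t)$. Each averaged score tends to $\pi t_1$ as $B\to\infty$. This solves neither $t=1-H(t)$ nor $t=\pi\{1-H(t)\}$, so the ordinary equation fails with or without the weight $\pi$.

*Large cross-leverages.* Enter each person of the last example twice. Conditions (A1)–(A3) still hold. A held-out score now equals $t_1$ with probability $\pi$ and $0$ otherwise, which is not close to any normal law. Thus (A4) cannot be dropped from Theorem 1.

## 6 Discussion

Repeated splitting remains equivalent to a set of estimating equations well outside the classical setting. The loss changes, and the validation equation becomes a measurement error equation. Under the ridge conditions of Proposition 1, the only further first-stage condition is on $\kappa$, which is computed without making a split.

The equivalence is at order $o(1)$ rather than $o(n^{-1/2})$, so it does not by itself transfer confidence intervals. We do not cover unbounded $\Psi_i$, nonquadratic penalties or shape constraints. For singular $\Lambda$, conditions (A2) and (A3) are assumptions. We also do not prove convergence of an algorithm for solving (5)–(6).

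## Appendix: Technical Arguments

Constants $C$ never depend on $n$. We write $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms, and $W_2$ for the quadratic Wasserstein distance.

### A.1 Consequences of the Assumptions

Put $g_i=G_{ii}$, $h_i=g_id_i$ and $\sigma_i=(1-h_i)s_i$. Let $g$ and $h$ be the corresponding diagonal matrices. By (6),
$$1-h_i=(1+a_id_i)^{-1},\qquad g_i=(1-h_i)a_i,\qquad \sigma_i^2=S_{ii}.$$
Equation (4) is equivalent to
$$E\{\chi_i/(1+a_i\chi_i)\}=d_i/(1+a_id_i).\tag{A.1}$$
Multiplying by $a_i$ gives $h_i\le\pi a_iL/(1+a_iL)$. Hence $a_i\le L/(1-\pi)$, and the $h_i$ stay below $\pi$ by a fixed margin.

Let $\eta_i(\delta,u)$ and $\psi_i(\delta,u)$ solve (3) with right side $\omega_i+u/(1-h_i)$. Define
$$F_i(\delta,u)=\psi_i(\delta,u)-d_i\eta_i(\delta,u)-E(\psi_i-d_i\eta_i)=\frac{\psi_i(\delta,u)-E\psi_i-d_iu}{1-h_i}.$$
These functions are uniformly Lipschitz in $u$ and uniformly bounded at $u=0$. Direct calculation gives
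$$\eta_i(\delta,u)=x_i^{\rm T}\widetilde\theta+u-g_iF_i(\delta,u),\qquad F_i'=\frac{\chi_i-d_i}{1-h_i+g_i\chi_i}.\tag{A.2}$$

Expectations of $F_i$ and $F_i'$ without arguments are taken at $u=\sigma_iN$. Thus $EF_i=0$, $EF_i^2=c_i$ and, by (A.1), $EF_i'=0$.

The variable $F_i'$ lies between $-d_i/(1-h_i)$ and $(L-d_i)/\{1+g_i(L-d_i)\}$. A centered variable in $[-\alpha,\alpha']$ has variance at most $\alpha\alpha'$. Therefore, with $\varrho=L^2/(1+L^2)<1$,
$$g_i(1-h_i)E(F_i')^2\le\varrho d_i,\qquad E(F_i')^2\le Cd_i.\tag{A.3}$$
Since $X^{\rm T}DX\preceq\Omega$, we have $GDG\preceq G$. Substituting $G=g+J$ gives
$$JDJ\preceq g(I-h)+(J-hJ-Jh).\tag{A.4}$$

We now bound $\sigma_i$. The Gaussian Poincaré inequality, applied given $\delta$, yields $c_j\le C+\sigma_j^2E(F_j')^2$. Also $\sum_jJ_{ij}^2\le Lg_i$, and the diagonal of (A.4) gives $\sum_jJ_{ij}^2d_j\le g_i(1-h_i)$.

If $g_j=0$ then $\sigma_j=0$. Let $M$ be the maximum of $\sigma_j^2/\{g_j(1-h_j)\}$ over the other $j$. By (A.3),
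$$\sigma_i^2\le\sum_jJ_{ij}^2c_j\le Cg_i+\varrho Mg_i(1-h_i).\tag{A.5}$$
Hence $M\le C$. So $\sigma_i^2\le Cg_i$, and the $c_i$ are bounded.

### A.2 Two Classes of Gaussian Polynomials

Let $(\zeta,\zeta')$ be standard normal in $\mathbb R^{2n}$. Represent the split by $\delta_i=1(\zeta_i\le z_\pi)$, where $z_\pi$ is the normal $\pi$-quantile.

For a tensor $f\in(\mathbb R^{2n})^{\otimes q}$, let $I(f)$ be the multiple Wiener–Itô integral of its symmetrization. In particular $I(e_j)=\zeta_j$. We use three facts (Nourdin and Peccati, 2012, Chapter 2).

* Integrals of different orders are orthogonal. For equal orders, $E\{I(f)I(f')\}$ is the sum of the inner products of $f$ with all index permutations of $f'$.
* The product $I(f)I(f')$ is the sum of the integrals of the contractions of $f$ and $f'$, over all partial matchings between their indices.
* For polynomials of bounded degree, all $L^r$ norms with $r<\infty$ are bounded by constant multiples of the $L^2$ norm, uniformly in dimension.

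For $A\subseteq\{1,\dots,q\}$, let $f^A$ be $f$ arranged as a matrix whose row indices are those in $A$. A family $(f_j)_{j\le n}$ of fixed order $q\ge1$ is *diffuse* if

1. $\|\sum_jf_j^A(f_j^A)^{\rm T}\|\le C$ for every nonempty $A$;
2. $\max_j\|f_j^A\|\to0$ for every nonempty proper $A$.

Property 1 implies $|f_j|\le C$. A family is *composite* if $f_j=f_{1j}\otimes\cdots\otimes f_{mj}$ for $m\ge2$ diffuse families.

We define two linear spaces of sequences, indexed by $n$, of random vectors in $\mathbb R^n$:

* $\mathcal U$ is spanned by the vectors $(I(f_j))_j$ with $f$ diffuse.
* $\mathcal R$ is spanned by those with $f$ composite, together with $(\gamma_j\zeta_j)_j$ for bounded $\gamma_j$.

Both spaces are closed under multiplying coordinates by bounded numbers, and $\zeta,\zeta'\in\mathcal U$. A bar denotes closure in the seminorm
$$\|U\|_*=\limsup_n\,(n^{-1}E|U|^2)^{1/2}.$$
A sequence of symmetric matrices is *summable* if its absolute row sums are uniformly bounded. Such matrices have bounded operator norm.

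**Lemma 1.** *A composite family satisfies property 1. For nonempty proper $A$ and $y\in\mathbb R^n$, it also satisfies*
$$\Big\|\sum_jy_jf_j^A\Big\|\le C\max_j|y_j|.\tag{A.6}$$
*Every $R\in\mathcal R$ has a summable covariance matrix.*

*Proof.* Write $f_j^A=M_{1j}\otimes\cdots\otimes M_{mj}$. Some factor $l$ has a row index. Then $f_j^A(f_j^A)^{\rm T}\preceq C\,M_{lj}M_{lj}^{\rm T}\otimes I$, which gives property 1.

If $A$ is proper, then because $m\ge2$ there are two *distinct* factors $l,l'$ such that $l$ has a row index and $l'$ has a column index. The operator Cauchy–Schwarz inequality bounds the left side of (A.6) by
$$C\max_j|y_j|\;\Big\|\sum_jM_{lj}M_{lj}^{\rm T}\Big\|^{1/2}\Big\|\sum_jM_{l'j}^{\rm T}M_{l'j}\Big\|^{1/2}.$$
Both norms are bounded by property 1.

Now let $f,f'$ be composite of the same order. Each $f_j$ is a tensor product of two tensors of bounded norm. Applying (A.6) to each index permutation of $\sum_ky_kf_k'$ gives
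$$\Big|\sum_ky_kE\{I(f_j)I(f_k')\}\Big|\le C\max_k|y_k|.$$
Choosing the $y_k$ to be signs bounds the row sums. The terms $\gamma_j\zeta_j$ have diagonal covariance and are orthogonal to the composite terms. ∎

The next lemma is a form of the contraction criterion of Nualart and Peccati (2005). Wick polynomials are defined recursively, starting from the constant 1, by
$${:}V_0V_1\cdots V_m{:}\;=V_0\,{:}V_1\cdots V_m{:}-\sum_{l=1}^mE(V_0V_l)\,{:}\prod_{r\ne0,l}V_r{:}\,.$$

**Lemma 2.** *(a) If $f_1,\dots,f_m$ are members of diffuse families, then*
$${:}I(f_1)\cdots I(f_m){:}-I(f_1\otimes\cdots\otimes f_m)\to0$$
*in $L^2$, uniformly over the choice of members.*

*(b) Let $U^1,\dots,U^m\in\overline{\mathcal U}$. Let $w_j$ be the $W_2$ distance from the law of $(U_j^1,\dots,U_j^m)$ to the centered normal law with the same second moments. Define $w_{jk}$ likewise, using the coordinates at both $j$ and $k$. Then $\sum_jw_j^2=o(n)$, and $\sum_{j,k}|Y_{jk}|w_{jk}^2=o(n)$ for every summable $Y$.*

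*Proof.* (a) Expand $I(f_0)I(f_1\otimes\cdots\otimes f_m)$ by the product formula. The empty matching gives $I(f_0\otimes\cdots\otimes f_m)$. Matchings of all indices of $f_0$ with all indices of one $f_l$ give the covariance terms of the Wick recursion.

In any other matching, $f_0$ is joined to some $f_l$ along a nonempty set of indices that is a proper subset for at least one of the two. That contraction has norm $o(1)$ by property 2. Contracting with the remaining factors multiplies the norm by at most $C$. Induction on $m$, with equivalence of moments, proves (a).

(b) For elements of $\mathcal U$, part (a) shows that Wick polynomials of positive degree have mean $o(1)$. All mixed moments therefore agree with the normal ones up to $o(1)$. The method of moments, along subsequences on which the covariances converge, gives $w_j,w_{jk}\to0$ uniformly.

Replacing a vector by an approximation moves both its law and the associated normal law by at most the $L^2$ error in $W_2$. The averaged statements thus pass to the closure. ∎

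We often combine Lemma 2(b) with two observations.

* The squared $W_2$ distance between centered normal laws is at most the trace norm of the difference of their covariances.
* Suppose $(\zeta_j,U_j)$ is within $L^2$ distance $w$ of a pair $(\zeta^*,U^*)$ of centered normal variables, with $\zeta^*$ standard and $U^*$ of bounded variance. Then the two indicators differ with probability at most $Cw^{2/3}$. For $F$ Lipschitz in $u$ and bounded at $u=0$, the two values of $F$ therefore differ by at most $C(w^2+w^{1/3})$ in mean square.

**Lemma 3.** *Let $U\in\overline{\mathcal U}$ satisfy $\sum_j\{E(U_j\zeta_j)\}^2=o(n)$, and put $\tau_j^2=EU_j^2$. Let $\phi_j(\delta,u)$ be uniformly Lipschitz in $u$ and uniformly bounded at $u=0$. Define*
$$b_j(\tau)^2=\{E\phi_j(\delta,\tau N)\}^2+[E\{N\phi_j(\delta,\tau N)\}]^2.$$
*If $\sum_jb_j(\tau_j)^2=o(n)$, then $(\phi_j(\delta_j,U_j))_j\in\overline{\mathcal R}$.*

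*Proof.* Choose $V\in\mathcal U$ with $\|U-V\|_*\le\epsilon$. Subtract $E(V_j\zeta_j)\zeta_j$ from $V_j$, and then set to zero the coordinates with standard deviation below $\epsilon$. The new $V$ is in $\mathcal U$, and $\|U-V\|_*\le3\epsilon$. Write $V_j=\nu_jN_j$, where $\nu_j$ is the standard deviation and $N_j=0$ if $\nu_j=0$. Then $(N_j)_j\in\mathcal U$.

The functions $(z,v)\mapsto\phi_j\{1(z\le z_\pi),\nu_jv\}$ form a totally bounded set in $L^2$ of the standard bivariate normal law, by the Arzelà–Ascoli theorem. Their Hermite expansions can thus be truncated at a common degree with error at most $\epsilon$. Delete also the constant term and the term linear in $v$, at cost
$$b_j(\nu_j)\le b_j(\tau_j)+C|\nu_j-\tau_j|.$$
Call the resulting polynomial $P_j$.

By the proof of Lemma 2, $E\{\phi_j(\delta_j,V_j)-P_j(\zeta_j,N_j)\}^2$ differs from its normal value by $o(1)$, uniformly in $j$. Indeed, the functions range over a precompact class, their discontinuities lie in a null set, and all moments are bounded.

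Products of Hermite polynomials in the uncorrelated standardized variables $\zeta_j$ and $N_j$ are Wick polynomials. Every term of $P_j$ has degree at least two or is a multiple of $\zeta_j$. By multilinearity and Lemma 2(a), $(P_j(\zeta_j,N_j))_j$ is at distance zero from $\mathcal R$. The total error is at most $C\epsilon$, with $C$ independent of $\epsilon$. ∎

**Lemma 4.** *If $R\in\overline{\mathcal R}$, then $U=-JR$ is in $\overline{\mathcal U}$ and satisfies*
$$\sum_j\max_k\{E(U_j\zeta_k)\}^2=o(n),\tag{A.7}$$
$$\sum_id_iEU_i^2\le\sum_jg_j(1-h_j)ER_j^2+o(n).\tag{A.8}$$

*Proof.* Since $\|J\|\le C$, it suffices to take $R\in\mathcal R$.

At most $n\kappa^{1/2}$ rows of $J$ have an entry exceeding $\kappa^{1/8}$ in absolute value. As $\|\mathrm{cov}(R)\|\le C$, setting these rows to zero does not change $JR$ in $\|\cdot\|_*$. A matrix of bounded norm preserves property 1 when applied to a family. Property 2 follows from (A.6), and is vacuous for the linear terms. Hence $U\in\overline{\mathcal U}$.

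Next, $E(U_j\zeta_k)=-J_{jk}\gamma_k$, and $\sum_j\max_k|J_{jk}|\le n\kappa^{1/4}$. This gives (A.7). Because $\mathrm{cov}(R)$ is summable, the same bound gives
$$\mathrm{tr}\{(J-hJ-Jh)\,\mathrm{cov}(R)\}=o(n).$$
Now (A.8) follows from (A.4). ∎

### A.3 An Iteration for a Single Split

Define
$$U_j^0=\sigma_j\zeta_j',\qquad R_j^t=F_j(\delta_j,U_j^t),\qquad U^{t+1}=-JR^t.$$
Let $S^0=\mathrm{diag}(\sigma_j^2)$, and let $S^t=S$ for $t\ge1$.

**Lemma 5.** *For each fixed $t$, the following hold.*

*(a) $U^t\in\overline{\mathcal U}$ satisfies (A.7), $R^t\in\overline{\mathcal R}$, and $\|E\{U^t(U^t)^{\rm T}\}-S^t\|_{\rm tr}=o(n)$.*

*(b) Let $\bar w_{jk}$ be the $W_2$ distance from the law of $(\zeta_j,U_j^t,\zeta_k,U_k^t)$ to $\mathrm{Normal}\{0,\mathrm{diag}(1,\sigma_j^2,1,\sigma_k^2)\}$. Then $\sum_{j\ne k}|Y_{jk}|\bar w_{jk}^2=o(n)$ for every summable $Y$.*

*(c) $\|U^{t+1}-U^t\|_*^2\le C\varrho^t$ and $\|R^t\|_*\le C$, with $C$ independent of $t$.*

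*Proof.* The claims about $U^t$ in (a) hold at $t=0$. Suppose they hold at $t$.

With $\tau_j^2=E(U_j^t)^2$, the trace norm bound gives $\sum_j|\tau_j^2-\sigma_j^2|=o(n)$. For $\phi_j=F_j$ we have $b_j(\sigma_j)=0$, because $EF_j=0$ and $E(NF_j)=\sigma_jEF_j'=0$. Lemma 3 therefore gives $R^t\in\overline{\mathcal R}$.

For summable $Y$,
$$\sum_{j\ne k}|Y_{jk}|\,|E(U_j^tU_k^t)|\le C\sum_j\max_{k\ne j}|S_{jk}^t|+C\|E\{U^t(U^t)^{\rm T}\}-S^t\|_{\rm tr}=o(n),$$
by (A4). Together with (A.7) and Lemma 2(b), this proves (b). It follows that $\sum_j|E(R_j^t)^2-c_j|=o(n)$. It also follows that the off-diagonal part $Q$ of $E\{R^t(R^t)^{\rm T}\}$ satisfies
$$\mathrm{tr}(QY)=o(n)\quad\text{for every summable }Y.\tag{A.9}$$

Approximate $R^t$ within $\epsilon$ by an element of $\mathcal R$, and let $Q_\epsilon$ be the off-diagonal part of its covariance. Then $Q_\epsilon$ is summable, and $\|Q-Q_\epsilon\|_{\rm tr}\le C\epsilon n$ for large $n$.

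The spectra of $Q_\epsilon$ lie in an interval that does not depend on $n$. Choose a polynomial $P$ with $|P(x)|\le1$ and $xP(x)\ge|x|-\epsilon$ on that interval. Since $P(Q_\epsilon)$ is summable, (A.9) gives
$$\|Q_\epsilon\|_{\rm tr}\le\mathrm{tr}\{Q_\epsilon P(Q_\epsilon)\}+\epsilon n\le o(n)+C\epsilon n.$$
Here $C$ does not depend on $\epsilon$, so $\|Q\|_{\rm tr}=o(n)$.

Thus $E\{R^t(R^t)^{\rm T}\}$ is within $o(n)$ of $\mathrm{diag}(c_j)$ in trace norm. Multiplying by $J$ on both sides and using Lemma 4 completes the induction. It also shows that $\|R^t\|_*\le C$.

For the rest of (c), let $V,V'$ be jointly centered normal with common variance $\sigma_j^2$ and correlation $r$, independent of $\delta$. A Hermite expansion and the inequality $1-r^m\le m(1-r)$ give
$$E\{F_j(\delta,V)-F_j(\delta,V')\}^2\le E(F_j')^2\,E(V-V')^2.$$
By (a) and Lemma 2(b), the same inequality holds for $(\delta_j,U_j^t,U_j^{t+1})$, with errors whose absolute sum is $o(n)$.

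Put $\Delta_t=\limsup_nn^{-1}\sum_id_iE(U_i^{t+1}-U_i^t)^2$, so that $\Delta_0\le C$. Applying (A.8) to $R^{t+1}-R^t$ and using (A.3) gives $\Delta_{t+1}\le\varrho\Delta_t$. The second part of (A.3) then gives
$$\|U^{t+2}-U^{t+1}\|_*^2\le C\|R^{t+1}-R^t\|_*^2\le C\Delta_t.\qquad∎$$

### A.4 The Training Scores

From here on, $C$ does not depend on $t$. Call a nonnegative quantity *negligible* if its expectation tends to zero on taking $\limsup_n$ and then letting $t\to\infty$.

Set
$$\theta^t=\widetilde\theta-\Omega^{-1}X^{\rm T}R^t,\qquad \eta_i^t=\eta_i(\delta_i,U_i^t),\qquad \psi_i^t=\delta_i\Psi_i(\eta_i^t),\qquad e=U^{t+1}-U^t.$$
By (A.2), (5) and the definition of $F_i$,
$$X\theta^t=\eta^t+e,\qquad X^{\rm T}(\psi^t+De)+\Lambda\theta^t=0.\tag{A.10}$$

Let $v=\widehat\theta_1-\theta^t$ when the fit succeeds and $v=0$ otherwise. Put $\xi=Xv$. Conditions (A2) and (A3) give $\|\xi\|_*\le C$. Subtracting (A.10) from (1) and multiplying by $v$ yields
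$$v^{\rm T}\Lambda v+\sum_i\delta_i\xi_i\{\Psi_i(x_i^{\rm T}\theta^t+\xi_i)-\Psi_i(x_i^{\rm T}\theta^t)\}\le2L|\xi||e|.$$
Every term on the left is nonnegative. By Lemma 5(c), the right side divided by $n$ is negligible.

When both scores of person $i$ lie in $[-M,M]$, the $i$th term is at least $k(M)\delta_i\xi_i^2$. The expected fraction of other people is at most $C/M^2$ for large $n$. Applying the Cauchy–Schwarz inequality to both groups and letting $M\to\infty$ last, we conclude that
$$n^{-1}v^{\rm T}\Lambda v\quad\text{and}\quad n^{-1}\sum_i\delta_i|\xi_i|\quad\text{are negligible.}\tag{A.11}$$

### A.5 The Held-Out Scores

It remains to remove the factor $\delta_i$ from (A.11). We use most of the training set to confine $\xi$ to a small set, and the rest as an independent sample of its coordinates.

Choose $\pi_0<\pi$ that exceeds every $h_i$ by a fixed margin. On an enlarged probability space write $\delta_i=\max(\delta_i^0,\delta_i^1)$. Here the $\delta_i^0$ and $\delta_i^1$ are independent Bernoulli variables with probabilities $\pi_0$ and $\pi_1=(\pi-\pi_0)/(1-\pi_0)$. Put
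$$\chi_i^0=\delta_i^0\,\frac{d_i(1-h_i)}{\pi_0-h_i},\qquad T=\mathrm{diag}\Big(\frac{\chi_i^0-d_i}{1-h_i+g_i\chi_i^0}\Big).$$
The $\chi_i^0$ are bounded and satisfy (A.1). Hence $ET=0$, and (A.3) holds with $T_{ii}$ in place of $F_i'$ and some $\varrho_0<1$ in place of $\varrho$.

Apply Lemmas 3 and 4, with probability $\pi_0$, to the iteration $V^0=\zeta'$, $V^{m+1}=-JTV^m$. Here $b_j\equiv0$. Lemma 2(b) shows that $E(T_{jj}V_j^m)^2=ET_{jj}^2\,E(V_j^m)^2$, up to errors with absolute sum $o(n)$. The argument for Lemma 5(c) then gives
$$\limsup_nn^{-1}E\|(JT)^m\|_F^2=\|V^m\|_*^2\le C\varrho_0^m.\tag{A.12}$$

Let $u_i=(1-h_i+g_i\chi_i^0)\xi_i$ and $y_i=\chi_i^0\xi_i$. The identity $\xi=GD\xi+X\Omega^{-1}\Lambda v$ becomes
$$(I+JT)u=Gy+X\Omega^{-1}\Lambda v,$$
and the last term has squared norm at most $Lv^{\rm T}\Lambda v$. Multiplying by $\sum_{l<m}(-JT)^l$ and solving for $\xi$ gives
$$\xi=A_1y+A_2u+z.$$
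The matrices $A_1$ and $A_2$ depend only on $\delta^0$, and
$$\|A_1\|\le C^m,\qquad \|A_2\|_F\le C\|(JT)^m\|_F,\qquad |z|\le C^m(v^{\rm T}\Lambda v)^{1/2}.$$

For $M\ge1$ and $\epsilon\in(0,1)$, let $\mathcal S$ be the set of all vectors $A_1y+A_2u+z$ with
$$|y|\le Mn^{1/2},\qquad |u|\le Mn^{1/2},\qquad |y|_1\le\epsilon n,\qquad |z|\le\epsilon n^{1/2}.$$
By (A.11) and Markov's inequality, $\limsup_t\limsup_n\mathrm{pr}(\xi\notin\mathcal S)\le C/M^2$.

The set $\mathcal S$ is independent of $\delta^1$. Let $\mathbf N$ be an independent standard normal vector. Symmetrization, contraction and comparison with Gaussian multipliers (Ledoux and Talagrand, 1991, Chapters 4 and 6) give
$$E\sup_{\xi\in\mathcal S}\Big|\sum_i(\pi_1-\delta_i^1)|\xi_i|\Big|\le CE\sup_{\xi\in\mathcal S}|\mathbf N^{\rm T}\xi|\le Cn\{C^mM\epsilon^{1/2}+M\varrho_0^{m/2}+\epsilon+o(1)\}.$$
For the first term, split the coordinates of $A_1^{\rm T}\mathbf N$ at size $C^m\epsilon^{-1/2}$. Pair the small ones with $|y|_1$. The large ones have expected Euclidean norm at most $C^m(3\epsilon n)^{1/2}$, and are paired with $|y|$. The second term comes from (A.12).

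Finally,
$$\pi_1|\xi|_1\le\sum_i\delta_i|\xi_i|+\sum_i(\pi_1-\delta_i^1)|\xi_i|.$$
Using the Cauchy–Schwarz inequality on the event $\xi\notin\mathcal S$, we obtain
$$\limsup_t\limsup_nn^{-1}E|\xi|_1\le C(M^{-1}+C^mM\epsilon^{1/2}+M\varrho_0^{m/2}+\epsilon).$$
Let $\epsilon\to0$, then $m\to\infty$, then $M\to\infty$. This shows that $n^{-1}|\xi|_1$ is negligible.

By (A.10), both $|X\theta^t|^2$ and $(\theta^t)^{\rm T}\Lambda\theta^t$ have expectation $O(n)$. Failed fits therefore contribute $o(1)$ below, and we conclude that
$$n^{-1}|X(\widehat\theta_1-\theta^t)|_1+n^{-1/2}|\Lambda^{1/2}(\widehat\theta_1-\theta^t)|\quad\text{is negligible.}\tag{A.13}$$

### A.6 Proofs of Theorems 1 and 2

*Theorem 1.* By (A.10), (A.13) and Lemma 5(c), we may replace $x_i^{\rm T}\widehat\theta_1$ by $\eta_i(\delta_i,U_i^t)$ at negligible cost. Apply Lemma 5(b) with $Y_{jk}=1/n$. The mean of $n^{-1}\sum_if_i(\delta_i,\eta_i^t)$ is then $n^{-1}\sum_iEf_i(\delta,\eta_i)+o(1)$, and its variance is $o(1)$. ∎

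*Theorem 2.* Elements of $\mathcal R$ have mean zero, so $|ER^t|^2=o(n)$. Since $E\theta^t-\widetilde\theta=-\Omega^{-1}X^{\rm T}ER^t$, we have
$$|X(E\theta^t-\widetilde\theta)|+|\Lambda^{1/2}(E\theta^t-\widetilde\theta)|\le C|ER^t|=o(n^{1/2}).$$
By (A.13), the bias $E\widehat\theta_1-\widetilde\theta$ therefore contributes $o(1)$ to the bound in the theorem.

Equation (1) gives $\widehat\theta_1^{\rm T}\Lambda\widehat\theta_1\le Ln^{1/2}|X\widehat\theta_1|$. The splits are independent, so (A2) shows that $\widehat\theta-E\widehat\theta_1$ contributes at most $CB^{-1/2}$.

For the second stage, clip the score argument of $\mathcal K_i$ to $[-M,M]$, with $M\ge1$. At score $t$ this changes $\mathcal K_i$ by at most $Ct^2/M$. Both the split scores and the $\eta_i$ have bounded average second moments, so the average error is $O(1/M)$, uniformly in $\beta$.

Apply Theorem 1 to the components of the clipped functions $(1-\delta)\mathcal K_i$, over a finite net of values of $\beta$. Since $\eta_i=\omega_i+s_iN$ when $\delta=0$, refining the net and letting $M\to\infty$ gives
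$$E\sup_\beta\Big|n^{-1}\sum_i(1-\delta_{i1})\mathcal K_i(x_i^{\rm T}\widehat\theta_1,\beta)-(1-\pi)\mathcal M(\beta)\Big|\to0.$$
By (A5), $\widehat\beta_1-\widetilde\beta\to0$ in probability, and hence in mean by compactness. Finally, $E|\widehat\beta-\widetilde\beta|\le E|\widehat\beta_1-\widetilde\beta|$. ∎

### A.7 Proof of Proposition 1

Let $K=X\Lambda^{-1}X^{\rm T}$. For given $(a_i,s_i)_i$, equation (5) is the stationarity condition of a strongly convex function. It therefore has a unique solution, which is continuous in $(a_i,s_i)_i$. Define
$$a_i^+=x_i^{\rm T}(\Omega-d_ix_ix_i^{\rm T})^{-1}x_i,\qquad s_i^+=\min\{M,(1+a_i^+d_i)S_{ii}^{1/2}\}.$$
This is a continuous map of $\prod_i([0,K_{ii}]\times[0,M])$ into itself, so it has a fixed point by Brouwer's theorem.

At that point, the Sherman–Morrison formula gives the first equation in (6), and $\sigma_i^2\le S_{ii}$. This inequality is all that (A.5) uses. Since $G\preceq K$, the $s_i$ are bounded independently of $M$. For large $M$ the truncation is inactive, and (6) holds.

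For the bounds, $\|G\|\le\|K\|$, and (1) always has a solution. Both $X\widehat\theta_1$ and $X\widetilde\theta$ equal $-K$ times a vector with entries in $[-L,L]$. ∎

### A.8 Proof of Theorem 3

Work on the event $\|X\|\le L$. For a matrix $A$, let
$$\Phi(A)=n^{-1}\sum_i\max_{j\ne i}|A_{ij}|.$$
Write $G(d)$ for the matrix $G$ formed with arbitrary weights $d\in[0,L+1]^n$. We first show that $\Phi^*=\sup_d\Phi\{G(d)\}\to0$ in probability.

*Step 1: adding rows one at a time.* Put
$$\Omega_l=\Lambda+\sum_{j<l}d_jx_jx_j^{\rm T},\qquad m_l(d)=\max_{j<l}|x_l^{\rm T}\Omega_l^{-1}x_j|,$$
with $m_1=0$. Fix $d$ and condition on the first $l-1$ rows, supposing that the matrix they form has norm at most $L$. The vectors $v_j=\Omega_l^{-1}x_j$ then have a Gram matrix of bounded norm, so
$$E\sum_{j<l}(x_l^{\rm T}v_j)^4=\Big\langle Ex_l^{\otimes4},\sum_{j<l}v_j^{\otimes4}\Big\rangle\le\{E(x_1^{\rm T}x_2)^4\}^{1/2}(Cn)^{1/2}=o(1).$$
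The conditional probability that $m_l(d)>\epsilon$ is thus at most a nonrandom $r_n\to0$. The probability that $\|X\|\le L$ and that this happens for at least $\epsilon n$ values of $l$ is at most $2^nr_n^{\epsilon n}$.

Each $m_l$ is bounded and $C$-Lipschitz in the maximum norm of $d$. A union bound over a grid of $(C/\epsilon)^n$ points shows that
$$1(\|X\|\le L)\,\sup_dn^{-1}\sum_lm_l(d)\to0\quad\text{in mean.}\tag{A.14}$$
By exchangeability, the same holds after an independent random reordering of the rows.

*Step 2: comparison with the full matrix.* Fix the design, $d$ and $\alpha\in(0,1/2)$, and order the rows at random. Consider a position $l>(1-\alpha)n$. Let $i$ be the row in that position and $A$ the set of later rows. Given $A$, the index $i$ is uniform on its complement.

Let $G^-$ be $G(d)$ with the weights in $A$ set to zero. The matrix $G(d)-G^-$ has bounded norm and rank at most $\alpha n$. The same is true of the submatrix of $G(d)$ with columns in $A$. Both therefore have squared Frobenius norm at most $C\alpha n$.

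For earlier rows $j$, the Sherman–Morrison formula gives $|G_{ij}^-|\le m_l(d)$. Averaging over the ordering, we get
$$\Phi\{G(d)\}\le E_{\rm order}\,m_l(d)+C\alpha^{1/2}.$$
Average this over the positions $l>(1-\alpha)n$, take the supremum over $d$, and use (A.14). Letting $\alpha\to0$ proves that $\Phi^*\to0$ in probability.

*Step 3: the matrix $S$.* For any solution of (5)–(6), Appendix A.1 gives $0\le c_i\le C$. For small $\tau>0$, the resolvent identity gives, in operator norm,
$$G\,\mathrm{diag}(c_i)\,G=\tau^{-1}\{G(d)-G(d+\tau c)\}+O(\tau).$$
The off-diagonal entries of this matrix differ from those of $S$ by at most $C|G_{ij}|$. Hence $\Phi(S)\le C(\Phi^*/\tau+\tau)$.

The rows of $G$ and $S$ have bounded Euclidean norms, so
$$\kappa\le C\{\Phi(G)+\Phi(S)\}\le C(\Phi^*/\tau+\tau).$$
The right side depends only on the design. Letting $n\to\infty$ and then $\tau\to0$ completes the proof. ∎
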